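# EFFICIENT ESTIMATION OF INTEGRAL FUNCTIONALS FOR PERIODIC REVERSIBLE DIFFUSIONS WITH ARBITRARILY LOW HÖLDER SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

A stationary diffusion on the $d$-dimensional torus, with unit diffusion matrix and gradient drift, is observed continuously on $[0,T]$. Its invariant density $\rho$ is assumed to be bounded away from zero. We prove that every smooth integral functional of $\rho$, such as the entropy or $\int\rho^2$, can be estimated at rate $T^{-1/2}$ with the efficient variance. This holds uniformly over Hölder balls of **any exponent $s>0$, in any dimension**, for an estimator that does not depend on $s$. With independent observations, the parametric rate for $\int\rho^2$ requires $s\ge d/4$. The result persists under sampling with mesh $T^{-(2d+10)/s}$, and a mesh exponent of order $1/s$ is necessary as $s\to0$.

*Key words and phrases.* Ergodic diffusion, integral functional, entropy, semiparametric efficiency, bias reduction.

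## 1. Introduction

A continuously observed diffusion reveals its invariant density faster than an independent sample does. In dimension one, local time gives the parametric rate [10]. For $d\ge3$, Dalalyan and Reiß [7] obtained the rate $T^{-s/(2s+d-2)}$ for densities of smoothness $s$. Strauch [16] built adaptive sup-norm estimators over anisotropic classes from Poincaré and Nash inequalities, and Amorino and Gloter [3] determined the anisotropic pointwise minimax rates. In these results the path is worth two dimensions, an advantage that fades as $d$ grows.

The wider question raised in [16] is which statistical properties of multivariate diffusions have no counterpart for independent data. We exhibit one that does not fade. For nonlinear integral functionals, the dimension disappears from the smoothness requirement altogether.

*Integral functionals and the smoothness barrier.* Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and
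$$F(\rho)=\int_{\mathbb T^d}\Phi(x,\rho(x))\,dx. \tag{1.1}$$
We assume throughout that $\Phi$ is measurable and infinitely differentiable in its second argument. We also assume that $\Phi$ and each such derivative $\Phi^{(j)}$ are bounded on $\mathbb T^d\times[a,b]$ whenever $0<a<b<\infty$. Examples are the entropy, the integrals $\int\rho^p$, and the Kullback–Leibler and squared Hellinger distances to a given positive continuous density.

For $n$ independent observations, $\int\rho^2$ cannot be estimated faster than $n^{-4s/(4s+d)}$ when $s<d/4$. This barrier and the efficient estimators above it go back to Bickel and Ritov [5], Birgé and Massart [6] and Laurent [11].

For multivariate periodic diffusions, Nickl and Ray [14] proved Bernstein–von Mises theorems. The closest work we know is by Giordano and Ray [9], who treat the present model and functionals admitting an approximate linearisation, including nonlinear functionals of $\rho$. At the estimation rate quoted above, the quadratic error of a linearisation is negligible only if $s>(d-2)/2$. Even in the Gaussian shift experiment that [7] associates with the diffusion, no method reaches the parametric rate for $\int\rho^2$ when $s<(d-4)/4$ (Remark 3.8).

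*The diffusion framework.* Functions on $\mathbb T^d$ are identified with periodic functions on $\mathbb R^d$.

**Definition 1.1.** For $s\in(0,1)$ and $M\ge2$, let $\Sigma(s,M)$ be the set of probability densities $\rho\in C^2(\mathbb T^d)$ such that
$$M^{-1}\le\rho\le M,\qquad |\rho(x)-\rho(y)|\le M|x-y|^s\quad\text{for }|x-y|\le1 .$$

We observe $(X_t)_{0\le t\le T}$, where
$$dX_t=\tfrac12\nabla\log\rho(X_t)\,dt+dW_t \tag{1.2}$$
and $X_0$ has law $\mu=\rho\,dx$ on $[0,1)^d$. The condition $\rho\in C^2$ only gives (1.2) its classical meaning. No derivative of $\rho$, and in particular not the drift, is bounded uniformly over the class. Every periodic anisotropic Hölder ball with positive exponents, restricted to $C^2$ densities with a fixed positive lower bound, lies in some $\Sigma(s,M)$.

*The estimators.* We expand $F$ around a pilot estimator $g$ and estimate the resulting polynomial in $w=\rho/g-1$, as in [6, 11] and the higher-order theory of [15]. Those methods estimate a term of degree $q$ from $q$ independent observations that fall close together. At fine scales such coincidences no longer occur.

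A diffusion path, however, can make $q$ consecutive measurements in a single passage through a small region. They are dependent, and their law involves $w$ nonlinearly at every scale. We design measurements whose Brownian contribution vanishes even when both endpoints are fixed. A product of $q$ of them then estimates a prescribed form of degree $q$, with a bias of higher order. We identify a class of polynomials that contains this bias, so the correction can be repeated until the bias is negligible.

That one trajectory can identify the law of an environment which it cannot reconstruct is known for random walks in random environment [1]. Here the environment is deterministic and the bounds are uniform over it. Our resolvent expansion is a version of the small-contrast expansions for composite media [13].

*Statement of main results.* Put
$$\dot F_\rho(x)=\Phi^{(1)}(x,\rho(x))-\int\Phi^{(1)}(y,\rho(y))\,\mu(dy).$$
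For every $d$, $s$ and $M$ we construct an estimator with
$$\sup_{\rho\in\Sigma(s,M)}\mathbf E\Big(\widehat F_T-F(\rho)-\frac1T\int_0^T\dot F_\rho(X_t)\,dt\Big)^2\le C\,T^{-1-s/(21d)} \tag{1.3}$$
for large $T$ (Theorem 3.6). A version that does not use $(s,M)$ is asymptotically normal and locally asymptotically minimax (Theorem 3.7). Theorems 4.1 and 4.2 show that the sampling mesh needed is a power of $T$ with exponent of order $-1/s$.

These results concern the information in the path. The constants grow very rapidly with $d/s$, and we do not claim that the estimator is practical. We leave open the case $s=0$ and noncompact state spaces.

*Outline of the paper.* Section 2 collects the probabilistic and analytic tools. Section 3 constructs the estimator and states the main results. Section 4 treats discrete observations. The proofs are in the appendices.

## 2. Preliminaries

The process $X$ modulo $\mathbb Z^d$ is stationary and reversible. We write $L=(2\rho)^{-1}\operatorname{div}(\rho\nabla)$ for the generator and $P_t$ for the semigroup on $\mathbb R^d$. The symbol $\mathbf E$ is the stationary expectation, and $\mathbf E_x$ the expectation given $X_0=x$. All path functionals below are invariant under integer translations of the path.

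Constants $c,C>0$ depend only on $d,s,M,\Phi$. The letter $\Lambda$ denotes a deterministic function of $T$, depending on the same quantities, with
$$\Lambda=T^{o(1)}.$$
All three may change from line to line, and $T$ is assumed large. The construction has a bounded number of stages, so these conventions survive iteration. An object is *known* if it is computed from $d,s,M,\Phi,T$ and data already used.

For a function $\kappa$ on $\mathbb R^d$, put $\kappa_r=r^{-d}\kappa(\cdot/r)$. Let $\mathsf b$ be the uniform probability density on the unit ball.

### 2.1. Functional inequalities

Since $M^{-1}\le\rho\le M$, the Poincaré and Nash inequalities of the flat torus hold for $\mu$ with uniform constants. Hence, for periodic $f$ (see [4], Sections 4.2 and 6.3),
$$\|P_tf-\mu f\|_{L^2(\mu)}\le e^{-ct}\|f\|_{L^2(\mu)},\qquad \|P_tf\|_\infty\le C(t\wedge1)^{-d/2}\|f\|_{L^1(\mu)}. \tag{2.1}$$
For a time interval $I$, let $\widehat\mu_If=|I|^{-1}\int_If(X_t)\,dt$. The first bound in (2.1) and Lezaud's inequality [12] give, for periodic $f$ with $\|f\|_\infty\le1$,
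$$\mathbf E(\widehat\mu_If-\mu f)^2\le C/|I|,\qquad \mathbf P(|\widehat\mu_If-\mu f|>x)\le2e^{-c|I|x^2}. \tag{2.2}$$
The second bound in (2.1) gives a restart property:

**(R)** Given the path up to time $a$, the law of the torus path after time $a+1$ is at most $C$ times the stationary law.

Thus stationary bounds on probabilities and second moments also hold conditionally on sufficiently old data, up to a factor $C$.

### 2.2. The pilot estimator

Set
$$h=\lceil T^{1/(20d)}\rceil^{-1},\qquad \delta=h^s,\qquad \ell=h^3,\qquad m=\lceil20d/s\rceil ,$$
so that $\delta^m\le T^{-1}$. Form the histogram of $\widehat\mu_{[0,\sqrt T]}$ on cubes of side $h$ and clip it to $[M^{-1},M]$. Let $g$ be its convolution with a smooth, compactly supported probability density dilated to scale $h$. With $w=\rho/g-1$, we always have
$$M^{-1}\le g\le M,\qquad \|\nabla g\|_\infty\le C/h,\qquad \|w\|_{C^s}\le C/h. \tag{2.3}$$
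By (2.2), all cube masses are estimated to within $h^{d+1}$, except with probability at most $2h^{-d}\exp(-c\sqrt T h^{2d+2})\le CT^{-2}$. Off this exceptional event,
$$\|w\|_\infty\le C\delta. \tag{2.4}$$
Lemma 2.2 and Propositions 3.4 and 3.5 are stated for a fixed $g$ satisfying (2.3) and (2.4).

### 2.3. The resolvent at small scales

A *step of scale $r$* consists of following $X$ for an independent exponential time of mean $2r^2$. Its transition kernel is $U_r=(1-2r^2L)^{-1}$. For Brownian motion this is convolution with $u_r$, where
$$u=\int_0^\infty e^{-t}p^t\,dt,\qquad p^t(z)=(4\pi t)^{-d/2}e^{-|z|^2/(4t)}.$$
The probability density $u$ is positive and radially decreasing. Both $u$ and $|\nabla u|$ are integrable against $e^{c|z|}$.

**Definition 2.1.** A known function on $\mathbb R^d$ is *admissible* if it is within $\Lambda T^{-2}$ in $L^1$ of a sum of at most $\Lambda$ functions, each bounded in modulus by $\Lambda\mathsf b_r$ for some $r\in(0,\Lambda\ell]$. A *chain operator* is a composition of at most $C$ operators of the following types:

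- convolution with an admissible function (order 0);
- multiplication by $w$ (order 1);
- multiplication by a known periodic function bounded by $\Lambda\delta^2$ (order 2).

Its order is the sum of the orders of its factors.

A chain operator of order $k$ is a signed kernel with total variation at most $\Lambda\delta^k$, uniformly in the starting point.

**Lemma 2.2.** *Let $T^{-3/s}\le r\le\Lambda\ell$. Then $u_r$ and $r\partial_ju_r$ are admissible, and*
$$U_r=U_r^0+U_r^1+U_r^2+E_r,$$
*where $U_r^0f=u_r*f$ and*
$$U_r^1f=u_r*\big(w\,(f-u_r*f)\big)+\sum_{j=1}^d(r\partial_ju_r)*\big(w\,((r\partial_ju_r)*f)\big). \tag{2.5}$$
*Here $U_r^2$ is a sum of at most $C$ chain operators of order at least 2, and $\sup_x|E_r|(x,\mathbb R^d)\le\Lambda T^{-2}$.*

## 3. Estimation of integral functionals in arbitrary dimension

### 3.1. Construction

*Tree functionals.* The following class contains all the biases that arise.

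**Definition 3.1.** Take a tree on $\{0,\dots,n\}$, edge radii $\varrho_e\in(0,\Lambda\ell]$ and exponents $n_i\in\mathbb N_0$, with $n$ and $\sum n_i$ at most $C$. A *tree functional* of a periodic function $v$ is
$$\mathsf F(v)=\int_{[0,1)^d\times(\mathbb R^d)^n}H(x_0,\dots,x_n)\prod_iv(x_i)^{n_i}\,dx .$$
The kernel $H$ is known and invariant under a common integer translation of its arguments. For some $a\ge0$ it satisfies
$$|H(x)|\le\Lambda\delta^a\prod_{e=\{i,j\}}\mathsf b_{\varrho_e}(x_i-x_j).$$
The *order* of $\mathsf F$ is $a+\sum n_i$. We write $\mathcal T_k$ for the sums of at most $\Lambda$ tree functionals of order at least $k$.

By translation invariance, any vertex can be the one restricted to $[0,1)^d$. If $\mathsf F\in\mathcal T_k$, then $|\mathsf F(w)|\le\Lambda\delta^k$.

*Probes.* Put $\eta=u_{1/\sqrt2}/u$. A *probe of scale $r$* is a step of scale $r$ from $y$ to $y'$, weighted by $\eta((y'-y)/r)$, minus an unweighted step of scale $r/\sqrt2$. Its Brownian part vanishes for every pair of endpoints:
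$$\eta\big((y'-y)/r\big)\,u_r(y'-y)-u_{r/\sqrt2}(y'-y)=0. \tag{3.1}$$
Its first-order part recovers $w$ through a reproducing formula of Calderón type.

**Lemma 3.2.** *We have $0<\eta\le2$. There is $\Psi\in L^1(\mathbb R^d)$ such that, for all $r$ and $y$,*
$$\int\eta\big((y'-y)/r\big)\,U_r^1(y,dy')-\int U^1_{r/\sqrt2}(y,dy')=(\Psi_r*w)(y). \tag{3.2}$$
*There are radial Schwartz functions $K,\Theta$ with compactly supported Fourier transforms such that $\int K=1$ and $\Theta*\Psi=K_{1/2}-K$.*

*Visiting the leaves of a tree.* A path cannot branch, so the probes must be visited one after another. The next lemma shows that this costs only a constant.

**Lemma 3.3.** *Take a tree with at most $C$ vertices and positive edge radii $\varrho_e$, and mark $q\ge1$ of its leaves. These leaves can be numbered $y_1,\dots,y_q$ so that the integral of $\prod_{e=\{i,j\}}\mathsf b_{\varrho_e}(x_i-x_j)$ over the unmarked vertices is at most*
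$$C\prod_{i<q}\mathsf b_{\bar r_i}(y_{i+1}-y_i).$$
*Here $\bar r_i$ is at least the radius of the edge at $y_i$ and at most $C\max_e\varrho_e$.*

*The path statistic.* Let $1\le q\le C$ and consider
$$\mathsf S(w)=\int G(y_1,\dots,y_q)\prod_{i=1}^q(\Psi_{r_i}*w)(y_i)\,dy,\qquad y_1\in[0,1)^d. \tag{3.3}$$
The kernel $G$ is known and invariant under common integer translations. We assume, for some $a\ge0$,
$$2T^{-3/s}\le r_i\le\ell,\qquad r_i\log^2T\le\bar r_i\le\Lambda\ell,\qquad |G|\le\Lambda\delta^a\prod_{i<q}\mathsf b_{\bar r_i}(y_{i+1}-y_i). \tag{3.4}$$

For $\varepsilon\in\{0,1\}^q$, read successive positions $Y_1,Y_1',\dots,Y_q,Y_q'$ off the path, starting with $Y_1=X_0$. The step from $Y_i$ to $Y_i'$ has scale $2^{-\varepsilon_i/2}r_i$. The *link* from $Y_i'$ to $Y_{i+1}$ is a step of scale $\bar r_i$. Put
$$\eta^{(0)}(z)=\eta(z)\mathbf 1\{|z|\le\log^2T\},\qquad \eta^{(1)}(z)=-\mathbf 1\{|z|\le\log^2T\},$$
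and
$$\Omega_\varepsilon=\frac{G(Y_1,\dots,Y_q)}{g(Y_1)\prod_{i<q}u_{\bar r_i}(Y_{i+1}-Y_i')}\ \prod_{i=1}^q\eta^{(\varepsilon_i)}\Big(\frac{Y_i'-Y_i}{r_i}\Big). \tag{3.5}$$
Set this weight to zero if the total waiting time exceeds $\ell$, integrate out the exponential times, and sum over $\varepsilon$. The result $\xi$ is a functional of $(X_t)_{0\le t\le\ell}$.

**Proposition 3.4.** *We have $|\xi|\le\Lambda$ and $\sup_x|\mathbf E_x\xi|\le\Lambda\delta$. There is a known $\mathsf G\in\mathcal T_{a+q+1}$ such that*
$$|\mathbf E\xi-\mathsf S(w)-\mathsf G(w)|\le\Lambda T^{-2}.$$

*One round of bias correction.* Let $\mathsf F\in\mathcal T_k$ with $k\ge2$. Take two successive time windows $I,I'$ of length at least $cT$. Each starts at least one time unit after all data used before it.

Let $J$ be the largest integer with $2^{-J}\ell\ge T^{-3/s}$. Since $\Theta$ is a Schwartz function, there is $\Lambda_0=T^{o(1)}$ with $\Lambda_0\ge\log^2T$ and $\int_{|z|>\Lambda_0}|\Theta|\le T^{-2}$. Put $\bar\Theta=\Theta\mathbf 1\{|z|\le\Lambda_0\}$.

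1. Compute $\widehat w=K_\ell*(g^{-1}\widehat\mu_I)-1$, regarding $\widehat\mu_I$ as a periodic measure. Replace $\widehat w$ by zero if $\|\widehat w\|_\infty>\delta\log T$.

2. Multiply out $\mathsf F(\widetilde w)$, where
$$\widetilde w=\widehat w+\sum_{j=0}^{J-1}\bar\Theta_{2^{-j}\ell}*\Psi_{2^{-j}\ell}*w. \tag{3.6}$$
Each factor $\widehat w$ is absorbed into the kernel and raises $a$ by one. Each factor $\bar\Theta_r*\Psi_r*w$ attaches a marked leaf by an edge of radius $\Lambda_0r$, because $|\bar\Theta_r|\le\Lambda\mathsf b_{\Lambda_0r}$. By Lemma 3.3, $\mathsf F(\widetilde w)$ equals a known number $c_0$ plus at most $\Lambda$ terms of the form (3.3)–(3.4), each with $a+q\ge k$.

3. For each such term, let $\bar\xi$ be the average of $\xi$ over consecutive blocks of length $\ell$ in $I'$, and let $\mathsf G$ be given by Proposition 3.4. Output
$$\Xi=c_0+\sum\bar\xi,\qquad \mathsf F'=-\sum\mathsf G\in\mathcal T_{k+1}.$$

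*The estimator.* Start from
$$\mathsf F_2(v)=\sum_{j=2}^{m-1}\frac1{j!}\int\Phi^{(j)}(x,g(x))\,g(x)^jv(x)^j\,dx ,$$
which lies in $\mathcal T_2$ (its trees have one vertex). Let $I_0=[\sqrt T+1,T]$, and choose $2(m-2)$ windows in $I_0$ as above. For $k=2,\dots,m-1$, one round applied to $\mathsf F_k$ produces $\Xi_k$ and $\mathsf F_{k+1}$. Define
$$\widehat F_T=F(g)+\widehat\mu_{I_0}\big(\Phi^{(1)}(\cdot,g)\big)-\int\Phi^{(1)}(x,g(x))\,g(x)\,dx+\sum_{k=2}^{m-1}\Xi_k. \tag{3.7}$$
The trees and radii are deterministic, and the kernels depend measurably on the data. The bounds on kernels and weights do not use (2.4). Hence $|\widehat F_T|\le\Lambda$ for every sample path.

### 3.2. Analysis of the correction scheme

Each round raises the order of the bias by one and adds noise of smaller order than $T^{-1/2}$.

**Proposition 3.5.** *Conditionally on the data used before the round,*
$$\mathbf E\big(\mathsf F(w)-\Xi-\mathsf F'(w)\big)^2\le\Lambda\delta/T.$$

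### 3.3. Main results

**Theorem 3.6.** *Let $d\ge1$, $s\in(0,1)$ and $M\ge2$, and let $F$ be as in (1.1). Then the estimator (3.7) satisfies (1.3) for all sufficiently large $T$.*

Define
$$\sigma^2(\rho)=2\int\dot F_\rho\,(-L)^{-1}\dot F_\rho\,d\mu=\sup_v\frac{4\big(\int\dot F_\rho\,v\,d\mu\big)^2}{\int|\nabla v|^2\,d\mu}, \tag{3.8}$$
where the supremum is over smooth nonconstant periodic $v$.

**Theorem 3.7.** *There is an estimator $\widetilde F_T$, depending only on $d$ and $\Phi$, with the following properties for all $s\in(0,1)$ and $M\ge2$.*

(i) *As $T\to\infty$,*
$$\sup_{\rho\in\Sigma(s,M)}\big|T\,\mathbf E(\widetilde F_T-F(\rho))^2-\sigma^2(\rho)\big|\to0.$$

(ii) *The bounded Lipschitz distance between the law of $\sqrt T(\widetilde F_T-F(\rho))$ and $N(0,\sigma^2(\rho))$ tends to zero, uniformly over $\Sigma(s,M)$.*

(iii) *For every $\rho\in\Sigma(s,M)$ and every family of estimators $F_T^*$,*
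$$\lim_{\epsilon\downarrow0}\ \liminf_{T\to\infty}\ \sup_{\rho'\in\Sigma(s,2M),\ \|\rho'-\rho\|_\infty\le\epsilon}T\,\mathbf E_{\rho'}(F_T^*-F(\rho'))^2\ge\sigma^2(\rho),$$
*with equality for $\widetilde F_T$.*

**Remark 3.8.** The Gaussian approximation of the diffusion does not share this property. At the uniform density, the shift experiment of [7] is
$$dY=\tfrac12\nabla\log\rho\,dx+T^{-1/2}dB,$$
with $B$ a vector-valued white noise. Let $d\ge5$, and take a nonzero $\psi\in C_c^\infty((0,1)^d)$ with mean zero. For signs $\omega_j$ indexed by $j\in\{0,\dots,N-1\}^d$, and a small constant $c_1$, put
$$\rho_\omega\propto\exp\Big(2c_1N^{-s}\sum_j\omega_j\psi(N\cdot-j)\Big).$$
These densities lie in $\Sigma(s,M)$ and satisfy $\int\rho_\omega^2-1\ge cN^{-2s}$.

Each cell carries squared signal-to-noise ratio $\vartheta=Cc_1^2TN^{2-2s-d}$. The $\chi^2$-divergence of the uniform mixture over $\omega$ from the law under $\rho=1$ is
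$$(\cosh\vartheta)^{N^d}-1\le\exp(N^d\vartheta^2/2)-1.$$
This is small for $N=\lceil T^{2/(4s+d-4)}\rceil$. The minimax error for $\int\rho^2$ in this experiment is therefore at least $cT^{-4s/(4s+d-4)}$, which is slower than $T^{-1/2}$ when $s<(d-4)/4$.

## 4. Estimation from discrete observations

Suppose now that we observe only $X_{j\tau}$ modulo $\mathbb Z^d$, for $0\le j\le n$, where $T=n\tau$ and $0<\tau\le1$.

### 4.1. High-frequency observations

**Theorem 4.1.** *If $\tau\le T^{-(2d+10)/s}$, there is an estimator based on these observations that satisfies (1.3) for all sufficiently large $T$.*

### 4.2. Lower sampling frequencies

**Theorem 4.2.** *For every $n\ge1$, every $\tau\in(0,1]$ and every estimator $F^*$ based on these observations,*
$$\sup_{\rho\in\Sigma(s,M)}\mathbf E\Big|F^*-\int\rho^2\Big|\ge c\,(\tau/n)^{32s}.$$

For $\tau=T^{-a}$, the parametric rate is thus impossible if $64s(1+2a)<1$. At a fixed sampling interval a smoothness barrier returns. In fixed dimension, the exponent $a$ needed for the parametric rate is of exact order $1/s$ as $s\to0$. We have not optimised the numerical constants.

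## APPENDIX A: THE ANALYTIC LEMMAS

**Proof of Lemma 2.2.** *Kernels.* Put $t_*=T^{-12/s^2}$ and
$$\kappa^{ij}=\int_{t_*}^\infty e^{-t}r^2\partial_i\partial_jp^{r^2t}\,dt .$$
A spatial derivative $D^\nu$ of order $\nu\le2$ satisfies $|r^\nu D^\nu p^{r^2t}|\le Ct^{-\nu/2}p^{2r^2t}$.

In the integrals defining $u_r$, $r\partial_ju_r$ and $\kappa^{ij}$, discard the times $t\notin[t_*,\log^2T]$ and the points $|z|>r\sqrt t\log T$. This changes each function by at most $CT^{-2}$ in $L^1$. Cover the remaining times by $O(\log T)$ intervals $[t,2t]$. Each contributes a function bounded by $\Lambda\mathsf b_{r'}$, with $r'=r\sqrt{2t}\log T\le\Lambda\ell$. So all these functions are admissible.

*An approximate fixed-point equation.* All operators in the statement are finite signed kernels. It therefore suffices to test them on $f\in C_c^\infty(\mathbb R^d)$ with $\|f\|_\infty\le1$. The function $v=U_rf$ satisfies $\|v\|_\infty\le1$ and
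$$\operatorname{div}(\rho\nabla v)=r^{-2}\rho\,(v-f).$$
The interior Schauder estimate for divergence-form equations ([8], Theorem 8.32) bounds the $C^{1,s}$ norm of a solution by the sup norms of the solution and of the right-hand side. Its constant depends only on $d,s,M$. Hence $z=r\nabla v$ satisfies $\|z\|_{C^s}\le C/r$.

Let $\beta=r\nabla\log g$. By (2.3), $|\beta|\le\Lambda\ell/h\le\Lambda\delta^2$. Inserting $\rho=g(1+w)$ into the equation gives
$$(1-r^2\Delta)v=\phi+r\operatorname{div}(wz),\qquad \phi=(1+w)f-wv+(1+w)\beta\cdot z .$$
It follows that
$$v=u_r*\phi+\sum_j(r\partial_ju_r)*(wz_j),\qquad z_i=(r\partial_iu_r)*\phi+\sum_j\kappa^{ij}*(wz_j)+\zeta_i, \tag{A.1}$$
where
$$\zeta_i=\sum_j\int_0^{t_*}e^{-t}\,(r^2\partial_i\partial_jp^{r^2t})*(wz_j)\,dt .$$
The function $\partial_i\partial_jp^{r^2t}$ has integral zero, and $\|wz\|_{C^s}\le C/(hr)\le CT^{4/s}$. So the last integral converges absolutely, which justifies the differentiation, and
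$$\|\zeta_i\|_\infty\le CT^{4/s}\int_0^{t_*}t^{s/2-1}\,dt\le CT^{-2}.$$

*Iteration.* Equation (A.1) has the form
$$(v,z)=\mathsf Af+\mathsf B(v,z)+(0,\zeta),\qquad \mathsf Af=(u_r,r\nabla u_r)*((1+w)f).$$
The entries of $\mathsf B$ are sums of chain operators of order at least 1, so $\mathsf B$ has norm at most $\Lambda\delta$ on bounded functions. Also $\|(v,z)\|_\infty\le CT^{3/s}$. For a sufficiently large constant $N$ we therefore get
$$\Big\|(v,z)-\sum_{j<N}\mathsf B^j\mathsf Af\Big\|_\infty\le\Lambda T^{-2}.$$
In the first component, the term of order 0 is $u_r*f$ and the terms of order 1 are (2.5). The remaining terms form $U_r^2$. ∎

**Proof of Lemma 3.2.** We have
$$\eta(z)=\frac{2\int_0^\infty e^{-2t}p^t(z)\,dt}{\int_0^\infty e^{-t}p^t(z)\,dt}.$$
This is the mean of $2e^{-t}$ under the law proportional to $e^{-t}p^t(z)\,dt$, so $0<\eta\le2$. Increasing $|z|$ tilts this law by an increasing function of $t$. Hence $\eta$ is radially nonincreasing. It is not constant, since $u$ and $u_{1/\sqrt2}$ are different probability densities.

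Let $\chi=u*\eta$. This function is $C^1$ with bounded gradient, and it is radially nonincreasing as a convolution of two such functions. It is not constant, because $\chi-\Delta\chi=\eta$.

By (2.5), $U_r^1$ annihilates constants, so the second term in (3.2) vanishes. By scaling and translation, it suffices to compute the first term for $r=1$ and $y=0$. It equals $\int w\Psi$, where
$$\Psi=u\,(\eta-\chi)-\nabla u\cdot\nabla\chi=-\operatorname{div}(u\nabla\chi).$$
This function is radial and satisfies $|\Psi|\le C(u+|\nabla u|)$, which proves (3.2). Moreover,
$$\int\Psi=0,\qquad \int|z|^2\Psi(z)\,dz=2\int u(z)\,z\cdot\nabla\chi(z)\,dz<0 .$$
So the Fourier transform $\mathcal F\Psi$ is smooth, with $\mathcal F\Psi(\omega)=c|\omega|^2+O(|\omega|^4)$. It has no zero in some punctured ball $0<|\omega|\le\omega_0$.

Choose $\mathcal FK$ smooth and radial, equal to 1 for $|\omega|\le\omega_0/4$ and to 0 for $|\omega|\ge\omega_0/2$. Then
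$$\mathcal F\Theta(\omega)=\frac{\mathcal FK(\omega/2)-\mathcal FK(\omega)}{\mathcal F\Psi(\omega)}$$
is smooth and supported in $\omega_0/4\le|\omega|\le\omega_0$. This defines the required $\Theta$. ∎

**Proof of Lemma 3.3.** Let the tree have $n$ edges. We list its vertices as in single-linkage clustering: delete an edge of largest radius, list the two components recursively, and concatenate the lists.

Associate each consecutive pair in the final list with the edge whose deletion separated it. This is a bijection between consecutive pairs and edges. If a pair is associated with $e$, every edge on the tree path joining the pair has radius at most $\varrho_e$. This has two consequences:

- On the support of the product, the two vertices are within distance $n\varrho_e$.
- If one of them is a leaf, the radius of its edge is at most $\varrho_e$.

Writing $z_0,\dots,z_n$ for the listed vertices, we obtain
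$$\prod_{e=\{i,j\}}\mathsf b_{\varrho_e}(x_i-x_j)\le n^{dn}\prod_{j=1}^n\mathsf b_{n\varrho_{e(j)}}(z_j-z_{j-1}).$$
Number the marked leaves in their order of appearance. Unmarked vertices before the first or after the last marked leaf integrate to one. Between consecutive marked leaves, use $\mathsf b_r*\mathsf b_{r'}\le2^d\mathsf b_{r+r'}$. ∎

## APPENDIX B: PROOFS FOR CONTINUOUS OBSERVATIONS

**Proof of Proposition 3.4.** If $\Omega_\varepsilon\ne0$, then $|Y_{i+1}-Y_i'|\le2\bar r_i$, so $u_{\bar r_i}(Y_{i+1}-Y_i')\ge c\bar r_i^{-d}$. With (3.4), this gives
$$|\Omega_\varepsilon|\le\Lambda\delta^a. \tag{B.1}$$
The waiting times have means at most $\Lambda\ell^2$. Their sum exceeds $\ell$ with probability at most $C\exp(-1/(\Lambda\ell))\le CT^{-2}$. By the Markov property, up to an error $\Lambda T^{-2}$,
$$\mathbf E_{y_1}\xi=\sum_\varepsilon\int\Omega_\varepsilon\prod_{i=1}^qU_{2^{-\varepsilon_i/2}r_i}(y_i,dy_i')\prod_{i<q}U_{\bar r_i}(y_i',dy_{i+1}).$$
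Replace each kernel by $U^0+U^1+U^2$. By (B.1) and Lemma 2.2, this costs at most $\Lambda T^{-2}$. Then multiply out.

Consider the terms in which the $i$th probe uses $U^0$, with all other choices fixed. Only that kernel and the factor $\eta^{(\varepsilon_i)}$ depend on $\varepsilon_i$. By (3.1), the sum over $\varepsilon_i$ vanishes pointwise in $(y_i,y_i')$.

So every probe has order at least 1 in each surviving term. Since $q\ge1$, this proves $|\mathbf E_{y_1}\xi|\le\Lambda\delta$.

Next integrate over $y_1\in[0,1)^d$ against $\rho=g(1+w)$. Call *leading* the contribution in which every probe uses $U^1$, every link uses $U^0$, and the factor $1+w(y_1)$ contributes 1. In it, the link kernels cancel the denominators in (3.5), and the integrals over the $y_i'$ factorise. The restrictions $|y_i'-y_i|\le r_i\log^2T$ can now be removed at a cost $\Lambda T^{-2}$, by the exponential integrability of $u$ and $\nabla u$. By (3.2), the leading contribution is $\mathsf S(w)$ up to this error.

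Every other surviving term integrates a known function, bounded by $\Lambda\delta^a$, against a succession of chain operators. Their total order, including the possible factor $w(y_1)$, is at least $q+1$. Decompose each admissible function as in Definition 2.1, at a further cost $\Lambda T^{-2}$. We obtain at most $\Lambda$ tree functionals, whose trees are paths and whose orders are at least $a+q+1$. Their kernels are known, because $\rho$ enters them only through the explicit factors $w$. Their sum is $\mathsf G$. ∎

**Proof of Proposition 3.5.** We use (R) to apply stationary bounds on $I$ and on $I'$.

*Coarse scales.* Let $e=K_\ell*(g^{-1}(\widehat\mu_I-\mu))$. This is a trigonometric polynomial with at most $C\ell^{-d}\le CT^{3/20}$ terms. By (2.2), except with probability $CT^{-2}$, all its coefficients are at most $CT^{-1/2}\log T$. In that case $\|e\|_\infty\le T^{-1/3}$, no replacement occurs in Step 1, and $\widehat w=K_\ell*w+e$. The exceptional event contributes at most $\Lambda T^{-2}$, because all quantities are bounded by $\Lambda$.

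Off this event, expanding the polynomial $\mathsf F$ gives
$$\Big|\mathsf F(w+e)-\mathsf F(w)-\int_{\mathbb T^d}\alpha\,e\Big|\le\Lambda\|e\|_\infty^2\le\Lambda T^{-2/3}.$$
The function $\alpha$ is a sum of terms obtained by omitting one factor $w$ and integrating over the other vertices. It does not depend on the data in $I$, and $\|\alpha\|_\infty\le\Lambda\delta^{k-1}\le\Lambda\delta$. Since
$$\int\alpha\,e=(\widehat\mu_I-\mu)\big((K_\ell*\alpha)/g\big),$$
its second moment is at most $\Lambda\delta^2/T$ by (2.2).

*Reconstruction.* By Lemma 3.2, the sum in (3.6) with $\Theta$ in place of $\bar\Theta$ telescopes to $K_{2^{-J}\ell}*w-K_\ell*w$. Since $2^{-J}\ell<2T^{-3/s}$, (2.3) gives
$$\|w+e-\widetilde w\|_\infty\le C\|w\|_{C^s}T^{-3}+CJT^{-2}\le\Lambda T^{-2}.$$
Hence $|\mathsf F(w+e)-\mathsf F(\widetilde w)|\le\Lambda T^{-2}$.

*Fine scales.* Now condition also on the data in $I$. By Proposition 3.4,
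$$\Big|\mathsf F(\widetilde w)-\Xi-\mathsf F'(w)-\sum(\mathbf E\xi-\bar\xi)\Big|\le\Lambda T^{-2},$$
where $\mathbf E\xi$ is the stationary mean with the kernels held fixed. Fix one term, let $\xi_j$ be its value on the $j$th block, and put $f(x)=\mathbf E_x\xi$. Under the stationary law, the Markov property, (2.1) and Proposition 3.4 give, for $j\ge1$,
$$|\operatorname{Cov}(\xi_0,\xi_j)|=\big|\mathbf E\big[\xi_0\,(P_{(j-1)\ell}f-\mu f)(X_\ell)\big]\big|\le\Lambda\delta\,e^{-c(j-1)\ell}.$$
There are at least $cT/\ell$ blocks, so
$$\operatorname{Var}\bar\xi\le\frac{C\ell}{T}\Big(\Lambda+\frac{\Lambda\delta}{\ell}\Big)\le\frac{\Lambda\delta}T .$$
Apply (R) and sum over the at most $\Lambda$ terms by Minkowski's inequality. Since $T^{-4/3}\le\delta/T$, the three parts together prove the claim. ∎

**Proof of Theorem 3.6.** The event on which (2.4) fails contributes at most $\Lambda T^{-2}$ to (1.3). On its complement, Taylor's formula gives
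$$F(\rho)=F(g)+\int\Phi^{(1)}(x,g(x))(\rho-g)(x)\,dx+\mathsf F_2(w)+O(\delta^m).$$
We also have the telescoping identity
$$\mathsf F_2(w)-\sum_{k=2}^{m-1}\Xi_k=\mathsf F_m(w)+\sum_{k=2}^{m-1}\big(\mathsf F_k(w)-\Xi_k-\mathsf F_{k+1}(w)\big).$$
Here $|\mathsf F_m(w)|\le\Lambda\delta^m\le\Lambda/T$. By Proposition 3.5,
$$\widehat F_T-F(\rho)-(\widehat\mu_{I_0}-\mu)\big(\Phi^{(1)}(\cdot,g)\big)$$
therefore has second moment at most $\Lambda\delta/T$.

Since $\|\Phi^{(1)}(\cdot,g)-\Phi^{(1)}(\cdot,\rho)\|_\infty\le C\delta$, (R) and (2.2) allow us to replace $g$ by $\rho$ in the last term, with mean squared error $C\delta^2/T$. Finally, with $T_1=\sqrt T+1$,
$$(\widehat\mu_{I_0}-\widehat\mu_{[0,T]})\dot F_\rho=\frac{T_1}T\,(\widehat\mu_{I_0}-\widehat\mu_{[0,T_1]})\dot F_\rho$$
has second moment at most $CT^{-3/2}$. As $\Lambda\delta\le T^{-s/(20d)+o(1)}$, this proves (1.3). ∎

**Proof of Theorem 3.7.** The classes $\Sigma(1/j,j)$, $j\ge2$, increase and eventually contain any given $\Sigma(s,M)$. By Theorem 3.6, we can choose $T_j\uparrow\infty$ such that, for $T\ge T_j$, the estimator built for $\Sigma(1/j,j)$ makes the left side of (1.3) over that class at most $1/(jT)$. Use this estimator for $T_j\le T<T_{j+1}$. Then, uniformly on each $\Sigma(s,M)$,
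$$\sqrt T\big(\widetilde F_T-F(\rho)-\widehat\mu_{[0,T]}\dot F_\rho\big)\to0\quad\text{in }L^2 .$$

Let $\phi=\int_0^\infty P_t\dot F_\rho\,dt$, so that $-L\phi=\dot F_\rho$. By (2.1), $\|\phi\|_\infty\le C$. The Schauder estimate from Appendix A then gives $\|\nabla\phi\|_\infty\le C$. By Itô's formula, in its version for $W^{2,p}$ functions,
$$\int_0^T\dot F_\rho(X_t)\,dt=\phi(X_0)-\phi(X_T)+\int_0^T\nabla\phi(X_t)\cdot dW_t .$$
The martingale has variance $T\int|\nabla\phi|^2d\mu=T\sigma^2(\rho)$, which proves (i). By (2.2), its bracket divided by $T$ is within $CT^{-1/2}$ of $\sigma^2(\rho)$ in $L^2$. The martingale central limit theorem, applied along arbitrary sequences in $\Sigma(s,M)$, proves (ii).

For (iii), fix a smooth nonconstant periodic $v$ and let $\rho_\theta\propto\rho e^{2\theta v}$. For small $|\theta|$, these densities lie in $\Sigma(s,2M)$, and their drift differs from that of $\rho$ by $\theta\nabla v$. By Girsanov's theorem, the log-likelihood ratio at $\theta=t/\sqrt T$ is
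$$\frac t{\sqrt T}\int_0^T\nabla v(X_{t'})\cdot dW_{t'}-\frac{t^2}2\int|\nabla v|^2d\mu+o_{\mathbf P}(1).$$
The submodel is thus locally asymptotically normal with information $\int|\nabla v|^2d\mu$. The derivative of $F(\rho_\theta)$ at zero is $2\int\dot F_\rho v\,d\mu$.

The local asymptotic minimax theorem ([17], Chapter 8) bounds the limiting quadratic risk below by the squared derivative divided by the information. Taking the supremum over $v$ gives (3.8). By (3.8) and the Poincaré inequality, $\sigma$ is continuous in the sup norm on $\Sigma(s,2M)$. Equality for $\widetilde F_T$ now follows from (i). ∎

## APPENDIX C: PROOFS FOR DISCRETE OBSERVATIONS

**Proof of Theorem 4.1.** Note that $\tau\le T^{-12}$. Move the endpoints of all windows to the grid, keeping the gaps at least 1, and round the block length to a multiple of $\tau$. We make three further changes.

*Lifting.* Reconstruct the increments in $\mathbb R^d$ by taking shortest representatives. The increment $X_\tau-X_0$ is half the difference between $W_\tau$ and the same functional of the time-reversed path. By reversibility, $\mathbf E|X_\tau-X_0|^4\le C\tau^2$. The reconstruction therefore fails with probability at most $CT\tau$. This is negligible, because the estimator is bounded by $\Lambda$.

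*Occupation averages.* Replace each $\widehat\mu_I$ by its Riemann sum $\widehat\mu_I^\tau$. Then (compare [2])
$$\mathbf E(\widehat\mu_I^\tau f-\widehat\mu_If)^2\le C\|f\|_\infty^2\,\tau/|I| .$$
Indeed, the spectral theorem reduces this to a process with covariance $e^{-\lambda|t|}$. For that process, the quadrature errors on two cells $j\ge1$ apart have covariance at most $\tau^2(1\wedge\lambda\tau)^2e^{-\lambda\tau(j-1)}$ in modulus. These bounds sum to at most $C\tau^2$.

So the variance bound in (2.2) persists. The tail bound was used for at most $T$ functions, at thresholds at least $T^{-1/2}$. By Chebyshev's inequality, the exceptional probabilities remain $O(T^{-2})$.

*Waiting times.* Round each exponential time up to a multiple of $\tau$, and call the resulting kernel $U_r^\tau$. On $L^2(\mathbb R^d,\rho\,dx)$, the Euclidean Nash inequality gives $\|P_t\|_{2\to\infty}\le Ct^{-d/4}$. Let $|f|\le1$ be supported in the unit ball around $x$, and let $0\le\epsilon\le\tau$. Combining the last bound with the spectral theorem yields
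$$|(P_{t+\epsilon}-P_t)f(x)|\le C\tau\,t^{-1-d/4}.$$
Splitting the waiting time at $T^{-8/s}$ gives, for $r\ge T^{-3/s}$,
$$|(U_r^\tau-U_r)f(x)|\le CT^{-8/s}r^{-2}+C\tau\,T^{(8+2d)/s}\le CT^{-2}.$$
By Lemma 2.2, $U_r(x,\cdot)$ has mass at most $\Lambda T^{-2}$ outside this ball. Both kernels are probability kernels, so they differ by at most $\Lambda T^{-2}$ in total variation.

Thus Lemma 2.2 holds for $U_r^\tau$ with the same $U_r^0,U_r^1,U_r^2$. The proofs of Propositions 3.4 and 3.5 and of Theorem 3.6 now apply unchanged. ∎

**Proof of Theorem 4.2.** We use densities depending on $x_1$ only. The other coordinates are then independent Brownian motions, so we may take $d=1$.

*Two priors.* Choose $\psi_1,\psi_2\in C_c^\infty((0,1))$, odd about $1/2$, with $\int\psi_i^2=1$ and $\int\psi_1^4\ne\int\psi_2^4$. As $a\to0$,
$$\int_0^1(1+a\psi_i)^{-1}=1+a^2+a^4\int\psi_i^4+O(a^6).$$
Let $N\in\mathbb N$ and $a_1=c_1N^{-s}$, with $c_1$ small. By continuity, there is $a_2\asymp a_1$ for which the two integrals have a common value $\varsigma^{-2}$. The expansion then gives $|a_1^2-a_2^2|\ge cN^{-4s}$.

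Under prior $i$, let
$$\rho=1+a_i\sum_{j=0}^{N-1}\omega_j\psi_i(N\cdot-j)$$
with independent uniform signs $\omega_j$. Then $\rho\in\Sigma(s,M)$ and $\int\rho^2=1+a_i^2$. Both $\rho-1$ and $\varsigma^2/\rho-1$ integrate to zero on each cell $[j/N,(j+1)/N]$.

*Comparison with Brownian motion.* The function $S(x)=\varsigma^2\int_0^x\rho^{-1}$ satisfies $|S(x)-x|\le C/N$. The process $S(X_t)$ is a martingale with bracket $\int_0^t\varsigma^4\rho^{-2}(X_{t'})\,dt'$. Define $\chi$ by
$$\chi'(x)=\frac2{\rho(x)}\int_0^x\Big(\frac{\varsigma^4}\rho-\varsigma^2\rho\Big).$$
Then $|\chi'|\le C/N$ and $L\chi=\varsigma^4\rho^{-2}-\varsigma^2$. By Itô's formula, the bracket at time $\tau$ differs from $\varsigma^2\tau$ by at most $C/N$ in mean, for every starting point. The Dambis–Dubins–Schwarz theorem therefore gives a Brownian motion $B$ with
$$\mathbf E_x|X_\tau-x-B_{\varsigma^2\tau}|\le CN^{-1/2}. \tag{C.1}$$

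On the circle, let $q(x,\cdot)$ be the density of $X_\tau$ with respect to $\mu$. Let $\bar q(x,\cdot)$ be the Lebesgue density of $x+B_{\varsigma^2\tau}$. By (2.1) and the spectral theorem, both have $H^1$ norm at most $C\tau^{-3/4}$, and hence $C^{1/2}$ norm at most $C/\tau$.

Fix $x$ and put $e=q(x,\cdot)-\bar q(x,\cdot)$. By (C.1) and the cellwise cancellation of $\rho-1$,
$$\int e^2d\mu=\Big(\int e\,q\,d\mu-\int e\,\bar q\,dy\Big)+\int e\,\bar q\,(1-\rho)\,dy\le C\tau^{-1}N^{-1/4}+C\tau^{-2}N^{-1/2}.$$
Thus $\|e\|_{L^1(\mu)}\le\epsilon:=C\tau^{-1}N^{-1/8}$.

*Comparison of the mixtures.* Let $\bar p=\prod_{j=1}^n\bar q(x_{j-1},x_j)$. This probability density is the same for both priors. Replacing the transitions one at a time shows that the density of the sample is within $(1+\epsilon)^n-1$ of $\bar p\prod_{j=0}^n\rho(x_j)$ in $L^1$.

The prior mean of $\prod_j\rho(x_j)$ equals 1 whenever the points lie in different cells. Under $\bar p$, this fails with probability at most $Cn^2\tau^{-1/2}/N$. So each mixture is within
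$$(1+\epsilon)^n-1+Cn^2\tau^{-1/2}/N$$
of $\bar p$ in total variation.

For $N=\lceil C(n/\tau)^8\rceil$ with $C$ large, this is at most $1/8$. The two mixtures are then within $1/4$ of each other, while their values of $\int\rho^2$ differ by at least $cN^{-4s}\ge c(\tau/n)^{32s}$. Le Cam's two-point argument completes the proof. ∎
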